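# Linear Sparsity Thresholds and Kashin Splittings from Hadamard Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feuer and Nemirovski used a Hadamard matrix to show that $l_1$ minimization in a pair of orthonormal bases of $\mathbb R^N$ can fail at sparsity $(\sqrt2-0.5)\sqrt N$. We consider any $R\ge2$ orthonormal bases with entries $O(N^{-1/2})$, and permute and sign the coordinates of each at random. With probability at least $0.9$, $l_1$ minimization then recovers all representations with up to $cN/\ln R$ terms, which is the optimal order. It follows that whenever a Hadamard matrix of order $N$ exists, there is one of order $2N$ whose upper and lower halves span a Kashin splitting, with no logarithmic loss. In dimensions that are powers of two, we obtain partial Hadamard sensing matrices with an optimal number of rows, up to a constant factor. In these dimensions we also obtain a linear threshold for the spikes together with all but a fixed fraction of a suitable Hadamard basis.

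**Index Terms**—Dictionary, Hadamard matrix, Kashin splitting, null space property, sparse representation.

## I. INTRODUCTION

Feuer and Nemirovski [1], continuing [2] and [3], compare two ways of representing a signal $S\in\mathbb R^N$ in a dictionary $D\in\mathbb R^{N\times n}$:

$$(P_0)\qquad \min\|\gamma\|_0\quad\text{subject to}\quad D\gamma=S,$$

$$(P_1)\qquad \min\|\gamma\|_1\quad\text{subject to}\quad D\gamma=S.$$

Here $\|\gamma\|_0$ is the size of the support of $\gamma$. Call $D$ *$L$-good* if every $\gamma$ with $\|\gamma\|_0\le L$ is the unique solution of both problems for $S=D\gamma$. For $x\ne0$, let $\Theta_L(x)$ be the fraction of $\|x\|_1$ carried by the $L$ entries of largest modulus.

**Theorem 1 ([1], [2]):**

a) If $\Theta_L(x)<1/2$ for every nonzero $x$ with $Dx=0$, then $D$ is $L$-good.

b) Let $\Phi,\Psi$ be orthogonal matrices, and let $M$ be the largest modulus of an entry of $\Phi^T\Psi$. Then $[\Phi,\Psi]$ is $L$-good for $L<(\sqrt2-0.5)/M$.

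c) The bound in b) is sharp when $\Phi=I$ and $\Psi$ is the normalized Sylvester–Hadamard matrix of order $N=2^{2r-1}$, for which $M=N^{-1/2}$.

Part a) is stated in [1] for pairs of bases, but its proof for $(P_1)$ applies to any $D$. Uniqueness in $(P_0)$ follows, since a second $L$-sparse representation would also be the unique solution of $(P_1)$.

Much better pairs exist. By Kashin's theorem [4], $\mathbb R^{2N}$ is the orthogonal sum of two $N$-dimensional subspaces, on each of which

$$\|x\|_1\ge c\sqrt N\,\|x\|_2 \tag{1}$$

with an absolute constant $c>0$. Such a decomposition is called a *Kashin splitting*. If the null space of a dictionary satisfies (1), the dictionary is $L$-good for $L$ proportional to $N$. Two bases related by a Haar-distributed rotation have this property with high probability. Hadamard matrices supply the worst case in Theorem 1, and we ask whether they can also supply the best.

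Earlier work comes close to this in two ways.

The first is to look for splittings with simple entries. Anderson [5] obtained integer entries. Schechtman [6] showed that the rows of $[\sqrt N I,B]$ give a splitting when $B$ has independent $\pm1$ entries. That matrix $B$ is not orthogonal, and he notes that the Sylvester matrix cannot replace it.

The second is to select rows of a given Hadamard matrix. Guédon, Mendelson, Pajor, and Tomczak-Jaegermann [7], extending Talagrand [8], split the rows into two parts on whose spans (1) holds up to logarithmic factors. This is the result closest to ours.

For the Sylvester matrix of order $n=2^r$ a logarithmic loss is unavoidable, by an observation attributed to Bourgain. Any half of its row index set $\mathbb F_2^r$ contains an affine subspace $V$ with $|V|\ge c\log n$. The sum of the rows indexed by $V$ has only $n/|V|$ nonzero entries.

Compressed sensing shows the same loss. Gaussian matrices are $L$-good with $O(L\log(en/L))$ rows. For random rows of a Hadamard matrix, $O(L\log^2L\log n)$ suffice [9], [10]. For the Sylvester matrix, order $L\log L\log(n/L)$ random rows are needed over a wide range of $L$ [11]. Products of several randomly signed Hadamard transforms attain the Gaussian rate for sparsity up to roughly $\sqrt n$ [12], but their entries no longer have equal modulus.

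We remove the logarithmic loss while keeping both orthogonality and $\pm1$ entries. Let $H$ be *any* Hadamard matrix of order $N$ and $\Pi$ a random signed permutation matrix. We show that, with probability at least $0.9$, the pair of bases $N^{-1/2}[H,\Pi H]$ is $L$-good for all $L<cN$, and the two halves of the Hadamard matrix

$$\begin{bmatrix}H&\Pi H\\ H&-\Pi H\end{bmatrix} \tag{2}$$

span a Kashin splitting. With $\Pi=I$, (2) is the Kronecker step that generates the counterexample of [1]. Changing only the last such step is therefore enough. Random signs without the permutation would not suffice, because of the affine subspaces just described.

The result extends to any number of bases with small entries (Theorem 5). This gives Hadamard matrices whose row blocks attain the Gaussian rate (Theorem 6). To our knowledge, neither these matrices nor a Hadamard Kashin splitting were previously known to exist.

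## II. MAIN RESULT

We first approximate the signals that have small representations. We then show that a random signed permutation makes two such families of signals almost orthogonal.

Fix integers $N\ge1$ and $1\le k\le n$, and a number $\mu>0$. Put

$$\Delta=k\mu^2\ln(6n/k),\qquad \rho_p=2^{-p}\quad(p=0,1,2,\dots). \tag{3}$$

For $B\in\mathbb R^{N\times n}$ with entries of modulus at most $\mu$, let

$$\mathcal A(B)=\{Bx:\ \|x\|_2\le1,\ \|x\|_1\le\sqrt k,\ \|Bx\|_2\le1\}.$$

The next proof uses the relative entropy potential of exponentiated gradient learning [13]. Zhang [14] derived covering numbers from mistake bounds of this kind, and Lee [15] used entropy maximization to study large Fourier spectra. The feature we need is that a single budget pays for all resolutions together.

**Proposition 2:** There is a map $g:\mathbb R^N\to\mathbb R^N$, depending only on $B,\mu,k$ and satisfying $g(0)=0$, with the following property. Define

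$$\mathcal N_{p,t}=\{g(\rho_pu):\ u\in\mathbb Z^N,\ \|u\|_1\le t\}.$$

For every $a\in\mathcal A(B)$ there are integers $t_p\ge0$ and vectors $a^{(p)}\in\mathcal N_{p,t_p}$ such that

$$\|a-a^{(p)}\|_\infty\le\rho_p\quad\text{for all }p,\qquad \sum_{p\ge0}t_p\rho_p^2\le4\Delta. \tag{4}$$

*Proof:* Let $v_1,\dots,v_{2n}$ be the columns of $\sqrt k\,[B,-B]$. They sum to zero, and their entries have modulus at most $\Gamma=\mu\sqrt k$. Define

$$\Lambda(\theta)=\Gamma^2\ln\Big(\frac1{2n}\sum_{j=1}^{2n}e^{\langle\theta,v_j\rangle/\Gamma^2}\Big),\qquad g=\nabla\Lambda.$$

Then $\Lambda(0)=0$ and $g(0)=0$. The derivative $\partial^2\Lambda/\partial\theta_i^2$ equals $\Gamma^{-2}$ times the variance of a variable bounded by $\Gamma$, so it is at most 1.

Let $a=Bx$, with $x$ as in the definition of $\mathcal A(B)$. For each $j$, give weight $|x_j|/\sqrt k$ to the $j$th column of $\sqrt kB$, taken with the sign of $x_j$. Spread the remaining weight $1-\|x\|_1/\sqrt k$ uniformly over all $2n$ vectors. This gives a probability vector $w$ with

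$$\sum_jw_jv_j=a,\qquad \|w\|_2^2\le\big(k^{-1/2}+(2n)^{-1/2}\big)^2\le3/k.$$

Put $f(\theta)=\langle\theta,a\rangle-\Lambda(\theta)$. Jensen's inequality, with sums over $w_j>0$, gives

$$\frac{\Lambda(\theta)}{\Gamma^2}\ge\ln\sum_j w_j\frac{e^{\langle\theta,v_j\rangle/\Gamma^2}}{2nw_j}\ge\frac{\langle\theta,a\rangle}{\Gamma^2}-\sum_jw_j\ln(2nw_j).$$

A second application bounds the last sum by $\ln(2n\|w\|_2^2)\le\ln(6n/k)$. Hence

$$f(0)=0,\qquad f(\theta)\le\Delta\quad\text{for all }\theta. \tag{5}$$

Start at $\theta=0$ and run stages $p=0,1,2,\dots$, each beginning where the previous one ended. In stage $p$, as long as some $i$ satisfies $|a_i-g_i(\theta)|>\rho_p$, change $\theta_i$ by $\rho_p$ in the direction of $a_i-g_i(\theta)$.

Since $\nabla f=a-g$ and $\partial^2f/\partial\theta_i^2\ge-1$, each step raises $f$ by at least $\rho_p^2/2$. By (5), every stage terminates, and the numbers $m_p$ of steps in the stages satisfy

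$$\sum_pm_p\rho_p^2\le2\Delta.$$

Let $a^{(p)}=g(\theta)$ at the end of stage $p$, so that $\|a-a^{(p)}\|_\infty\le\rho_p$. At that moment $\theta/\rho_p$ is an integer vector with $l_1$ norm at most $t_p=\sum_{q\le p}2^{p-q}m_q$. Finally,

$$\sum_pt_p\rho_p^2=\sum_qm_q\rho_q\sum_{p\ge q}\rho_p=2\sum_qm_q\rho_q^2\le4\Delta.\qquad\blacksquare$$

The sets $\mathcal N_{p,t}$ increase with $t$. Splitting $u$ into positive and negative parts shows that $|\mathcal N_{p,t}|\le\binom{2N+t}{t}$. We will use two consequences:

$$|\mathcal N_{p,t}|\le\big(e(1+2N/t)\big)^t\quad(t\ge1),\qquad |\mathcal N_{p,t}|\le e^{2\sqrt{2Nt}}\quad(t\ge0). \tag{6}$$

The second holds because

$$\binom{2N+t}{t}=\sum_j\binom{2N}{j}\binom tj\le\sum_j\frac{(2Nt)^j}{(j!)^2}\le\Big(\sum_j\frac{(2Nt)^{j/2}}{j!}\Big)^2.$$

A *random signed permutation* $\Pi$ acts by $(\Pi b)_i=\varepsilon_ib_{\pi(i)}$. Here $\pi$ is a uniform permutation, the $\varepsilon_i$ are uniform signs, and all are independent.

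**Proposition 3:** Let $B,B'\in\mathbb R^{N\times n}$ have entries of modulus at most $\mu$. Then

$$\mathbb E\sup_{a\in\mathcal A(B),\ b\in\mathcal A(B')}|\langle a,\Pi b\rangle|\le250\,\Delta^{1/14}. \tag{7}$$

*Proof:* The supremum is at most 1, so we may assume $\Delta<1$. Since $\mathcal A(B)$ is symmetric, the absolute value may be dropped. Put

$$\eta=\Delta^{1/14},\qquad\lambda=\frac{6}{\eta^2\sqrt N},\qquad s(u)=\operatorname{sign}(u)\max(|u|-\lambda,0),$$

and apply $s$ to vectors entrywise. Define $Z$ by

$$\langle a,\Pi b\rangle=\langle s(a),\Pi s(b)\rangle+Z(a,b). \tag{8}$$

The permutation will control the first term and the signs will control the second. We write $\mathcal N'_{p,t}$, $t_p'$, and $b^{(p)}$ for the objects that Proposition 2 attaches to $B'$ and $b$.

*Step 1: Large entries rarely meet.* Let $\mathcal P=\{p\ge0:\rho_p>\lambda/6\}$ and $Q_p=N\rho_p^2$. For $p\in\mathcal P$ we have $Q_p>\eta^{-4}>1$. Summing geometric series gives

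$$\sum_{p\in\mathcal P}Q_p^{-1/2}\le2\eta^2,\qquad\sum_{p\in\mathcal P}Q_p^{-1}\le2\eta^4. \tag{9}$$

For $v\in\mathbb R^N$ let $T_p(v)=\{i:|v_i|>2\rho_p\}$. Let $\mathcal E$ be the event that

$$|\pi(T_p(v))\cap T_p(v')|<8t \tag{10}$$

for all $p\in\mathcal P$, all integers $t\ge NQ_p^{-3/2}$, and all $v\in\mathcal N_{p,t}$, $v'\in\mathcal N'_{p,t}$ with $|T_p(v)|,|T_p(v')|\le N/Q_p$.

Fix $p$ and $t$, and write $Q=Q_p$. Then $t\geq 1$ and $N/t\le Q^{3/2}$. For fixed sets $T,T'$ of size at most $N/Q$,

$$\Pr\{|\pi(T)\cap T'|\ge8t\}\le\binom{|T|}{8t}\Big(\frac{|T'|}N\Big)^{8t}\le\Big(\frac{eN}{8tQ^2}\Big)^{8t}\le\Big(\frac e8\Big)^{8t}Q^{-4t}.$$

By (6) there are at most $(3eQ^{3/2})^{2t}$ pairs $(v,v')$. Since $9e^{10}8^{-8}<1/2$, the probability that (10) fails for this $p$ and $t$ is at most $(2Q)^{-t}$. Summing over $t$ and $p$ gives

$$\Pr(\mathcal E^c)\le\sum_{p\in\mathcal P}Q_p^{-1}\le2\eta^4. \tag{11}$$

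Assume that $\mathcal E$ holds, and take any $a\in\mathcal A(B)$ and $b\in\mathcal A(B')$. Put

$$z_i=\min(|a_i|,|b_{\pi(i)}|),\qquad r_p=|\{i:z_i>3\rho_p\}|.$$

Let $p\in\mathcal P$. By (4), an index counted by $r_p$ satisfies $i\in T_p(a^{(p)})$ and $\pi(i)\in T_p(b^{(p)})$. Also $|a_i|>\rho_p$ on $T_p(a^{(p)})$, so this set has at most $\rho_p^{-2}=N/Q_p$ elements. The same holds for $T_p(b^{(p)})$.

If $t_p=0$, then $a^{(p)}=0$ and $r_p=0$. Otherwise (10) applies with $t=t_p+t_p'+\lfloor NQ_p^{-3/2}\rfloor$. In both cases

$$\rho_p^2r_p\le8\big(\rho_p^2(t_p+t_p')+Q_p^{-1/2}\big).$$

Since $z_i\le1$, each $i$ with $z_i>\lambda$ satisfies $3\rho_p<z_i\le6\rho_p$ for some $p\in\mathcal P$. By (4) and (9),

$$\sum_{i:\,z_i>\lambda}z_i^2\le36\sum_{p\in\mathcal P}\rho_p^2r_p\le288\,(8\Delta+2\eta^2)\le2880\,\eta^2.$$

The shared budget in (4) is what makes this bound independent of the number of scales. By the Cauchy–Schwarz inequality,

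$$|\langle s(a),\Pi s(b)\rangle|\le\sum_{i:\,z_i>\lambda}z_i\max(|a_i|,|b_{\pi(i)}|)\le\sqrt{2\cdot2880}\,\eta\le76\eta.$$

Outside $\mathcal E$ the left side is at most 1. With (11), we obtain

$$\mathbb E\sup_{a,b}\,\langle s(a),\Pi s(b)\rangle\le78\eta. \tag{12}$$

*Step 2: The remaining terms cancel.* For any vectors $v,v'$ we have $Z(v,v')=\sum_i\varepsilon_i\varphi(v_i,v'_{\pi(i)})$, where

$$\varphi(u,u')=(u-s(u))\,u'+s(u)\,(u'-s(u')),\qquad|\varphi(u,u')|\le\lambda(|u|+|u'|). \tag{13}$$

Fix $p\ge0$ with $\eta/2<\rho_p\sqrt N\le\eta$. By (4), both $t_p$ and $t_p'$ are at most $t^*=\lfloor16\eta^{12}N\rfloor$. Moreover, $a^{(p)}$ and $b^{(p)}$ lie within Euclidean distance $\eta$ of $a$ and $b$, so their norms are at most 2.

The map $s$ is a contraction with $s(0)=0$. Each of the two inner products in (8) therefore changes by at most $3\eta$ when $(a,b)$ is replaced by $(a^{(p)},b^{(p)})$. Thus

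$$\sup_{a,b}Z(a,b)\le6\eta+\max_{(v,v')\in\mathcal F}Z(v,v'),$$

where $\mathcal F$ consists of the pairs in $\mathcal N_{p,t^*}\times\mathcal N'_{p,t^*}$ whose Euclidean norms are both at most 2. By (6),

$$\ln|\mathcal F|\le4\sqrt{2Nt^*}\le23\eta^6N.$$

Condition on $\pi$. By (13), each $Z(v,v')$ with $(v,v')\in\mathcal F$ is a sum of random signs whose coefficient vector has norm at most $4\lambda$. The standard bound for a maximum of sub-Gaussian variables gives

$$\mathbb E\max_{\mathcal F}Z\le4\lambda\sqrt{2\ln|\mathcal F|}\le24\sqrt{46}\,\eta\le163\eta.$$

Together with (8) and (12), this bounds the left side of (7) by $(78+6+163)\eta\le250\eta$. $\blacksquare$

Proposition 3 does not require orthogonality. We can therefore apply it to groups of bases, using the usual decoupling by a random partition. Let $\Sigma_k=\{x:\|x\|_0\le k,\ \|x\|_2\le1\}$. The restricted isometry constant [16] is

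$$\delta_k(D)=\max_{x\in\Sigma_k}\big|\,\|Dx\|_2^2-\|x\|_2^2\,\big|.$$

**Proposition 4:** Let $U_1,\dots,U_R$ be orthogonal $N\times N$ matrices with entries of modulus at most $\mu$. Let $\Pi_1,\dots,\Pi_R$ be independent random signed permutations, and put

$$D=[\Pi_1U_1,\dots,\Pi_RU_R],\qquad n=RN. \tag{14}$$

If $2000\,\Delta^{1/14}\le1$, then $\mathbb E\,\delta_k(D)\le2000\,\Delta^{1/14}$.

*Proof:* For $J\subset\{1,\dots,R\}$, let $D_J$ be $D$ with the blocks outside $J$ replaced by zeros. Write $x=(x_1,\dots,x_R)$ in blocks. Each block of $D$ is orthogonal, so

$$\|Dx\|_2^2-\|x\|_2^2=\sum_{j\ne l}\langle\Pi_jU_jx_j,\Pi_lU_lx_l\rangle=\frac4{2^R}\sum_J\langle D_Jx,D_{J^c}x\rangle. \tag{15}$$

Fix $J$, and let $\Pi$ be a further independent random signed permutation. The signed permutations form a group, so $(D_J,D_{J^c})$ has the same distribution as $(D_J,\Pi D_{J^c})$.

Condition on $D$ and put $\sigma=(1+\delta_k(D))^{1/2}\ge1$. For $x\in\Sigma_k$, the vector $D_Jx$ is the image under $D$ of a vector in $\Sigma_k$, so its norm is at most $\sigma$. Hence $D_Jx/\sigma\in\mathcal A(D_J/\sigma)$, and likewise for $J^c$. The entries of $D_J/\sigma$ and $D_{J^c}/\sigma$ have modulus at most $\mu$. Applying Proposition 3 and then averaging over $D$ gives

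$$\mathbb E\max_{x\in\Sigma_k}|\langle D_Jx,D_{J^c}x\rangle|\le250\,\Delta^{1/14}\big(1+\mathbb E\,\delta_k(D)\big).$$

By (15),

$$\mathbb E\,\delta_k(D)\le1000\,\Delta^{1/14}\big(1+\mathbb E\,\delta_k(D)\big).$$

The expectation is finite and $1000\,\Delta^{1/14}\le1/2$, so the claim follows. $\blacksquare$

These propositions yield the recovery threshold.

**Theorem 5:** There is an absolute constant $c>0$ with the following property. Let $R\ge2$, and let $U_1,\dots,U_R$ be orthogonal $N\times N$ matrices with entries of modulus at most $K/\sqrt N$. Put

$$\kappa=\frac{cN}{K^2\ln(KR)}.$$

With probability at least $0.9$, the random dictionary (14) satisfies

$$\|x\|_2\le5\kappa^{-1/2}\|x\|_1\quad\text{whenever }Dx=0, \tag{16}$$

and is $L$-good for every $L<\kappa/100$.

*Proof:* Orthogonality forces $K\ge1$. Take $c\le\ln2$, so that $\kappa\le N$. If $\kappa<1$, then (16) is trivial. Otherwise let $k=\lfloor\kappa\rfloor\ge\kappa/2$ and $\mu=K/\sqrt N$.

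The function $u\ln(6n/u)$ increases on $(0,n]$, and $RK^2\ln(KR)\le(KR)^3$. Therefore

$$\Delta\le\frac{c}{\ln(KR)}\ln\frac{6RK^2\ln(KR)}c\le c\Big(3+\frac{\ln(6/c)}{\ln2}\Big).$$

Choose $c$ so small that this implies $2000\,\Delta^{1/14}\le0.06$. By Proposition 4 and Markov's inequality, $\delta_k(D)\le3/5$ with probability at least $0.9$.

The passage from this bound to (16) is standard. Let $Dx=0$. Write $x=y_0+y_1+\cdots$, where $y_0$ holds the $k$ entries of largest modulus, $y_1$ the next $k$, and so on. Then $\|y_j\|_2\le\|y_{j-1}\|_1/\sqrt k$ for $j\ge1$. Since $Dy_0=-\sum_{j\ge1}Dy_j$,

$$\|y_0\|_2\le\sqrt{\frac{1+3/5}{1-3/5}}\ \sum_{j\ge1}\|y_j\|_2\le\frac{2\|x\|_1}{\sqrt k}.$$

Hence $\|x\|_2\le3\|x\|_1/\sqrt k$, which implies (16).

Finally, if $x$ is a nonzero null vector and $L<\kappa/100$, then

$$\Theta_L(x)\le\frac{\sqrt L\,\|x\|_2}{\|x\|_1}\le5\sqrt{L/\kappa}<\frac12,$$

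and Theorem 1 a) applies. $\blacksquare$

Multiplying $D$ on the left by $\Pi_1^T$ does not change its null space, so one basis may be left fixed. For bounded $K$ the order of the threshold is optimal, since every $L$-good $N\times RN$ matrix satisfies $L\le1+CN/\ln R$ with an absolute constant $C$ [17].

We now specialize to Hadamard matrices. The block construction below is well known (see, for example, [18]). Our contribution is the set of properties it has when the blocks are permuted and signed at random.

**Theorem 6:** Suppose that Hadamard matrices of orders $N$ and $R\ge2$ exist. Put $n=RN$ and $\kappa=cN/\ln R$, with $c$ as in Theorem 5. There is a Hadamard matrix $W$ of order $n$, divided into blocks $W_1,\dots,W_R$ of $N$ rows each, such that the following hold for every $j$. Here $W_{-j}$ denotes $W$ with the block $W_j$ removed.

a) The $N\times n$ partial Hadamard matrix $W_j$ is $L$-good for every $L<\kappa/100$.

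b) Every $x$ in the row span of $W_{-j}$ satisfies $\|x\|_1\ge\frac15\sqrt\kappa\,\|x\|_2$. In particular, for $R=2$, the row spans of $W_1$ and $W_2$ form a Kashin splitting.

c) The dictionary $[I,\ n^{-1/2}W_{-j}^T]$ is $L$-good for every $L<\kappa/200$. It consists of the $n$ spikes and $(1-1/R)n$ vectors of a Hadamard basis, and its coherence is exactly $n^{-1/2}$.

*Proof:* Let $H$ and $G$ be Hadamard matrices of orders $N$ and $R$. Apply Theorem 5 with $U_l=H/\sqrt N$ and $K=1$, and fix $\Pi_1,\dots,\Pi_R$ for which (16) holds. Define

$$W_j=[G_{j1}\Pi_1H,\ \dots,\ G_{jR}\Pi_RH].$$

All entries are $\pm1$, and

$$W_jW_{j'}^T=N\sum_lG_{jl}G_{j'l}\,I.$$

This equals $nI$ for $j=j'$ and vanishes otherwise, so $W$ is a Hadamard matrix.

Up to the signs of its columns, $W_j$ equals $\sqrt ND$. Its null space therefore satisfies (16), which gives a) as in the proof of Theorem 5. This null space is the row span of $W_{-j}$, which gives b).

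For c), let $x=(v,u)$ be a nonzero null vector, so that $v=-n^{-1/2}W_{-j}^Tu$. Then $\|v\|_2=\|u\|_2$, and b) gives

$$\|x\|_2=\sqrt2\,\|v\|_2\le5\sqrt{2/\kappa}\,\|x\|_1.$$

Thus $\Theta_L(x)\le5\sqrt{2L/\kappa}<1/2$ for $L<\kappa/200$, and Theorem 1 a) applies. $\blacksquare$

The hypothesis of Theorem 6 holds whenever $N$ and $R$ are powers of two. For $N\ge\ln R$, the bound in b) has the best possible order among all subspaces of codimension $N$ in $\mathbb R^n$, by the theorem of Garnaev and Gluskin [19].

## III. CONCLUSION

Hadamard matrices show that the coherence bound for pairs of bases is sharp. We have shown that they also attain the optimal order of sparse recovery. One random signed permutation turns two copies of any Hadamard basis into a pair with a linear threshold, and produces a Hadamard Kashin splitting. Several permutations produce partial Hadamard matrices with the Gaussian rate. The construction is random, and the constant $c$ from our proof is very small.

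We have not obtained a linear threshold for the spikes together with a *complete* Hadamard basis. For our matrices, the omitted block in Theorem 6 c) cannot in general be restored. If $H$ is the Sylvester matrix, the example of [1], placed in one column block, gives the complete dictionary a null vector with $O(R\sqrt N)$ nonzero entries. We leave open whether some other Hadamard matrix gives a complete pair with coherence $n^{-1/2}$ and a threshold proportional to $n$.
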